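\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\ab}{\mathrm{ab}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\psdrank}{psdrank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Vect}{vec}
\DeclareMathOperator{\SL}{SL}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title[Low tensor rank and high psd rank]
{Noisy Separable Hermitian Tensors with Low Tensor Rank and High PSD Rank}
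\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The psd rank of a separable Hermitian tensor is the least number of Kronecker products of psd matrices that sum to it. It is at least the rank of an associated tensor, which for two parties is the operator Schmidt rank. We show that no reverse bound holds, even for tensors that stay separable when their difference from the identity is multiplied by any prescribed constant. First, in every large local dimension $n$, there are such tensors with psd rank at least $n^{1/6}/(6\ln n)$, whose tensor rank is bounded in terms of that constant and the number of parties. Second, for two parties, even the Wyner common information is unbounded at fixed tensor rank. Hence no function of the operator Schmidt rank bounds the rate of shared randomness needed to prepare many copies of a separable state with vanishing error. For two parties, neither effect can occur for these tensors if one party is classical.
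\end{abstract}

\maketitle

\section{Introduction}

Hermitian tensors describe the states of composite quantum systems, and the separable ones are the states without entanglement. Separability is certified by a decomposition into positive pieces. The number of pieces measures both the size of the certificate and the shared randomness needed to prepare the state. Dressler, Nie and Yang \cite{DNY} showed that short certificates can often be found by ordinary tensor decomposition, and they asked for an understanding of psd ranks in more general cases. This paper studies the converse of their result: must a separable tensor of low ordinary rank have a short certificate, at least when it is far from the boundary of the separable cone?

\subsection{Ranks of separable Hermitian tensors}

We identify a Hermitian tensor in $\C^{[n_1,\ldots,n_m]}$ with its flattening, a Hermitian matrix $H$ of size $n_1\cdots n_m$. The Kronecker product is written $\boxtimes$, and psd means positive semidefinite.

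\begin{definition}[\cite{NY}]
The tensor $H$ is \emph{separable} if
\[
H=\sum_{i=1}^s B_1^i\boxtimes\cdots\boxtimes B_m^i
\]
with psd matrices $B_j^i$ of size $n_j$. The least such $s$ is $\psdrank(H)$.
\end{definition}

This number is called the separable rank in \cite{DDN,DKN}. Let $\bT$ be the linear map that sends $B_1\boxtimes\cdots\boxtimes B_m$ to $\Vect(B_1)\otimes\cdots\otimes\Vect(B_m)$. Then
\begin{equation}\label{eq:basic}
\rank\bT(H)\le\psdrank(H).
\end{equation}
For $m=2$, the left side is the operator Schmidt rank. For $m\ge3$ and generic tensors of low psd rank, it is shown in \cite{DNY} that equality holds and that the unique rank decomposition of $\bT(H)$ is a psd decomposition.

For $m=2$, a psd matrix with $\rank\bT(H)=2$ is separable and has psd rank two \cite{Car,DDN}. At rank three the psd rank is unbounded, as one sees from diagonal matrices built from polygons \cite{DSPC,DDN}. Such gaps are known to be fragile. They vanish under approximation in a range of Schatten $p$-norms with $p>1$ \cite{DKN}. For diagonal matrices they also vanish when enough white noise is added. We measure noise as follows.

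\begin{definition}
For Hermitian $X$, let $\|X\|_\sep$ be the least $t\ge0$ such that $tI+X$ and $tI-X$ are both separable. The tensor $H$ is \emph{$\eta$-central} if $\|H-I\|_\sep\le\eta$.
\end{definition}

An $\eta$-central tensor has its eigenvalues in $[1-\eta,1+\eta]$, and it is still separable after the white noise $(1-\eta)I$ is removed. Suppose that $H=I+\sum_{i=1}^kA_i\boxtimes B_i$ is $\frac12$-central, with Hermitian factors. If the $A_i$ commute, then $\psdrank(H)\le5^k$ in every dimension (Proposition~\ref{prop:easy}). The question is whether some such bound holds without commutativity.

We also consider a relaxation of the psd rank. A \emph{state} is a psd matrix of trace one, and $S(\rho)=-\tr\rho\ln\rho$ is its entropy.

\begin{definition}[\cite{Wyn,Hay}]
The \emph{Wyner common information} of a bipartite separable state $\rho$ is
\[
C(\rho)=\min\Big\{S(\rho)-\sum_cp_c\big(S(\alpha_c)+S(\beta_c)\big):\ \rho=\sum_cp_c\,\alpha_c\boxtimes\beta_c\Big\},
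\]
where $p$ is a probability vector and $\alpha_c,\beta_c$ are states.
\end{definition}

One has $C(\rho)\le\ln\psdrank(\rho)$. The number $C(\rho)$ is the rate of shared randomness needed to prepare many copies of $\rho$ with vanishing error in trace norm \cite{Hay,GHC}.

\subsection{Contributions}

We prove two results. The first says that the gap in \eqref{eq:basic} can be polynomial in the dimension, at constant tensor rank and at any fixed level of noise. Below, $c$ is an absolute constant.

\begin{theorem}\label{thm:A}
Let $m\ge2$ and $0<\eta\le\frac12$. For every $n$ that is large enough in terms of $m$ and $\eta$, there is an $\eta$-central tensor $H\in\C^{[n,\ldots,n]}$ with $m$ factors such that
\[
\rank\bT(H)\le(c\,2^m/\eta)^{90},\qquad \psdrank(H)\ge\frac{n^{1/6}}{6\ln n}.
\]
The lower bound also holds for every separable tensor within Frobenius distance $1$ of $H$. If $m\ge3$, the rank decomposition of $\bT(H)$ is unique.
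\end{theorem}

So a separable tensor can have a unique rank decomposition of constant length and lie deep in the separable cone, while every psd decomposition is long. The second result shows that the gap survives when the number of terms is replaced by entropy.

\begin{theorem}\label{thm:B}
Let $0<\eta\le\frac12$. For every $\kappa>0$ there are an $n$ and an $\eta$-central tensor $H\in\C^{[n,n]}$ of trace $n^2$ such that
\[
\rank\bT(H)\le(c/\eta)^9,\qquad C(H/n^2)\ge\kappa .
\]
\end{theorem}

\begin{corollary}\label{cor:powers}
There is an absolute constant $k$ with the following property. For every $\kappa>0$ there are a bipartite separable state $\rho$ with $\rank\bT(\rho)\le k$ and a number $\delta>0$, depending on $\rho$, such that for all $N\ge1$ and all separable states $\sigma$,
\[
\|\sigma-\rho^{\boxtimes N}\|_1\le\delta\quad\Longrightarrow\quad\psdrank(\sigma)\ge e^{\kappa N}.
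\]
Here the $N$ first factors form one party and the $N$ second factors form the other.
\end{corollary}

For comparison, $\rho^{\boxtimes N}$ has operator Schmidt rank at most $k^N$. The proof of Theorem~\ref{thm:B} gives no explicit bound on $n$. Neither theorem treats a single copy with a trace-norm error that is independent of the dimension; see Problem~\ref{prob:trace}.

Both proofs establish separability by a telescoping sum whose terms are small for a commutative reason. This device comes from the counterexamples of Enflo \cite{Enf} and Szankowski \cite{Sza} to the approximation property. A qualitative relative of our results is Oikhberg's noncompactness theorem for subspaces of maximal operator spaces \cite{Oik}.

For Theorem~\ref{thm:A} we use the sixfold averages on $\SL_3(\Z)$ introduced by Oppenheim \cite{Opp}. De Laat \cite{dL} recently used averaging methods from this line of work to disprove the approximation property for the reduced $C^*$-algebra of $\SL_3(\Z)$. Proposition~\ref{prop:cauchy} is an estimate of that kind; we prove it in full and claim no priority for it. The lower bound is a counting argument in the spirit of Rothvo\ss{} \cite{Rot}.

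For Theorem~\ref{thm:B} we construct groups in which the telescoping is slow and cannot be sped up. They resemble solution groups of linear systems, to which small cancellation was applied in \cite{SZ}. The main step is an inequality for product states (Proposition~\ref{prop:witness}), whose proof starts from the idea behind Haagerup's inequality \cite{Haa}. Agol's theorem \cite{Ago} then provides finite dimensional models.

Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:psd} proves Theorem~\ref{thm:A}. Section~\ref{sec:wyner}, which does not depend on Section~\ref{sec:psd}, proves Theorem~\ref{thm:B} and Corollary~\ref{cor:powers}. Open problems are in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The normalized trace is $\tau$, so $\tau(I)=1$. We put $\re M=(M+M^*)/2$. A \emph{product basis} is a Kronecker product of orthonormal bases. For functions on a group, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the $\ell^1$ and $\ell^2$ norms, and $\delta_g$ is the indicator of $g$. All representations are unitary.

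\subsection{The separable norm}

The function $\|\cdot\|_\sep$ is a norm, and $\|X\|\le\|X\|_\sep$. Equality holds if $X$ is diagonal in a product basis. Padding the factors of $X$ with zero rows and columns does not increase $\|X\|_\sep$.

\begin{lemma}\label{lem:sep}
If $U_1,\ldots,U_m$ are unitary and $D$ is diagonal in a product basis, then
\[
\big\|\re\big((U_1\boxtimes\cdots\boxtimes U_m)D\big)\big\|_\sep\le2^{m-1}\|D\|.
\]
In particular, $\|\re(M_1\boxtimes\cdots\boxtimes M_m)\|_\sep\le2^{m-1}\prod_j\|M_j\|$ for all square matrices $M_j$.
\end{lemma}

\begin{proof}
By scaling and convexity, assume that all diagonal entries of $D$ have modulus one. Take a basis vector $b_1\boxtimes\cdots\boxtimes b_m$ with entry $d$, and put $a_j=U_jb_j$. Let $(\omega_j)$ be uniformly distributed among the tuples of unit complex numbers with product $d$. Then
\[
\mathbb{E}\,\boxtimes_j(\omega_ja_j+b_j)(\omega_ja_j+b_j)^*
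=\boxtimes_j(a_ja_j^*+b_jb_j^*)+2\re\big(d\boxtimes_ja_jb_j^*\big).
\]
Summing over the basis shows that $2^mI+2\re((\boxtimes_jU_j)D)$ is separable. The same holds for $-D$. The last claim follows from the polar decompositions of the $M_j$.
\end{proof}

The next proposition uses standard convexity arguments. It shows that, for two parties, the tensor rank in our theorems must be at least of order $1/\eta$, and that the factors cannot commute.

\begin{proposition}\label{prop:easy}
Let $X=\sum_{i=1}^kA_i\boxtimes B_i$ with Hermitian $A_i,B_i$.
\begin{enumerate}
\item[(i)] If $\|X\|\le1/k$, then $\psdrank(I+X)\le2k$.
\item[(ii)] If $\|X\|\le1/2$ and the $A_i$ commute, then $\psdrank(I+X)\le5^k$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We may assume that the $A_i$ are linearly independent, and then that they form an Auerbach basis of their real span. Thus $\|A_i\|=1$, and the dual functionals extend with norm one. Applying them to the first factor gives $\|B_i\|\le1/k$. Now
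\[
I+X=\frac1{2k}\sum_{i=1}^k\sum_{\pm}(I\pm A_i)\boxtimes(I\pm kB_i).
\]

(ii) Write $X=\sum_uE_u\boxtimes X_u$, where the $E_u$ are the joint spectral projections of the $A_i$. Each $X_u$ lies in the real span of the $B_i$ and has norm at most $\frac12$. The unit ball of this span has a $\frac12$-net $\mathcal N$ with at most $5^k$ points, and the convex hull of $\mathcal N$ contains half the ball. So $X_u=\sum_{B\in\mathcal N}t_{uB}B$ with convex weights, and $I+X=\sum_B(\sum_ut_{uB}E_u)\boxtimes(I+B)$.
\end{proof}

\subsection{Positive definite functions}

For functions on a group, $\psi\preceq\chi$ means that $\chi-\psi$ is positive definite. Products of positive definite functions are positive definite. If $0\preceq\psi\preceq\Lambda\delta_1$, then $\psi(g)=\langle\lambda(g)\xi,\xi\rangle$ for some $\xi\in\ell^2$, where $(\lambda(g)\xi)(x)=\xi(xg)$ is the regular representation. In that case the Cauchy--Schwarz inequality for $\psi$ gives
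\begin{equation}\label{eq:l2}
\|\psi\|_2^2\le\Lambda\,\psi(1).
\end{equation}
On a finite abelian group, a positive definite function $\varphi$ is a nonnegative combination of characters $\theta$, with total weight $\varphi(1)$. Hence, for every function $f$,
\begin{equation}\label{eq:bochner}
\sum_{a\ne1}\varphi(a)\ge-\varphi(1),\qquad
\Big|\sum_af(a)\varphi(a)\Big|\le\varphi(1)\max_\theta\Big|\sum_af(a)\theta(a)\Big|.
\end{equation}

\subsection{Square complexes}\label{sub:square}

Let $\cG$ be a finite simple graph with no cycle of length less than six. For each vertex $v$, let $A_v$ be a finite elementary abelian $2$-group with a distinguished element $z\ne1$. Each edge at $v$ has a label in $A_v$. We assume that the labels at $v$ are distinct modulo $z$, and that some character of $A_v$ equals $1$ at $z$ and $-1$ at all these labels.

Let $G$ be the quotient of the free product of the $A_v$ in which all the elements $z$ are identified, and the two labels of each edge $e$ are identified to one element $a_e$. Then $z$ is central. We call the cosets $g\langle z\rangle$ \emph{points} and the cosets $gA_v$, marked by $v$, \emph{blocks}. Join each point to the blocks that contain it.

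\begin{lemma}\label{lem:group}
Each $A_v$ embeds in $G$, and $G$ is residually finite. The graph of points and blocks is the $1$-skeleton of a CAT(0) square complex. Its squares are
\[
g\langle z\rangle,\quad gA_v,\quad ga_e\langle z\rangle,\quad gA_{v'}\qquad(g\in G,\ e=vv').
\]
\end{lemma}

\begin{proof}
Take the cone over the barycentric subdivision of $\cG$, with apex $o$. Make each triangle $(v,e,o)$ a Euclidean isosceles triangle with a right angle at $e$. Place $A_v$ at $v$, $\langle a_e,z\rangle$ at $e$, and $\langle z\rangle$ at $o$. This is a simple complex of groups over a contractible complex, and its direct limit is $G$. By \cite[II.5.6 and II.12.28]{BH}, the local groups embed in $G$ and the development is CAT(0), provided that no vertex link of a local development has a cycle shorter than $2\pi$.

The link at $e$ is a circle of length $2\pi$. The link at $v$ is the Cayley graph of $A_v/\langle z\rangle$ with respect to the labels, with edges of length $\pi/2$. It is simple and bipartite, so its cycles have length at least $2\pi$. The link at $o$ is $\cG$ with edges of length $\pi/2$, so its cycles have length at least $3\pi$. Thus the condition holds. The four triangles around each lift of $e$ form one of the stated squares.

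The group $G$ acts properly and cocompactly on this complex. An isometrically embedded plane would contain a square, hence a point, and would give a cycle of length $2\pi$ in the link of that point. So there is no such plane, and $G$ is hyperbolic by \cite[III.H.1.5]{BH}. A hyperbolic group that acts properly and cocompactly on a CAT(0) cube complex is virtually special \cite[Theorem~1.1]{Ago}, and therefore residually finite \cite{HW}.
\end{proof}

Let the \emph{height} of a vertex of the complex be its graph distance from the point $\langle z\rangle$. Adjacent vertices differ in height by one. We use three standard facts about CAT(0) square complexes, which follow because the $1$-skeleton is a median graph \cite{Che}.
\begin{enumerate}
\item[(S1)] Every $4$-cycle bounds a square.
\item[(S2)] A vertex has at most two lower neighbors. If it has two, then it lies on a square with them.
\item[(S3)] The heights around a square have the form $t,t+1,t+2,t+1$.
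\end{enumerate}
By (S1), for $v\ne v'$,
\begin{equation}\label{eq:meet}
A_v\cap A_{v'}=\langle a_e,z\rangle\ \text{ if $e=vv'$ is an edge},\qquad A_v\cap A_{v'}=\langle z\rangle\ \text{ otherwise}.
\end{equation}

\section{Polynomial growth of psd ranks}\label{sec:psd}

This section proves Theorem~\ref{thm:A}. We construct a tensor that depends on two sets of primes. It is central when the sets are disjoint, and it is not even psd when they meet. Short psd decompositions carry too little information to tell these cases apart.

\subsection{Averages on $\SL_3(\Z)$}

We work in the group algebra of $\Gamma=\SL_3(\Z)$. If $\nu$ is supported in an abelian subgroup, let $\|\hat\nu\|_\infty$ be the supremum of $|\sum_a\nu(a)\theta(a)|$ over the characters $\theta$ of that subgroup. Define the seminorm
\[
\|f\|_\ab=\inf\Big\{\sum_i\|\hat\nu_i\|_\infty:\ f=\sum_ig_i\nu_i\Big\},
\]
where the sums are finite, $g_i\in\Gamma$, and each $\nu_i$ is supported in an abelian subgroup. It satisfies $\|f\|_\ab\le\|f\|_1$. It is invariant under left and right translation, so multiplication by a probability measure does not increase it.

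Let $\Pi=\pi_1\boxtimes\cdots\boxtimes\pi_m$ be a product of finite dimensional representations. Each $\Pi(\nu_i)$ is diagonal in a product basis, so Lemma~\ref{lem:sep} gives
\begin{equation}\label{eq:absep}
\|\re\Pi(f)\|_\sep\le2^{m-1}\|f\|_\ab .
\end{equation}
For $g\in\Gamma$ and an integer $a\ge0$, put $g^{[a]}=2^{-a}\sum_{0\le u<2^a}g^u$.

\begin{lemma}\label{lem:moves}
Let $x,y,z\in\Gamma$, where $z$ commutes with $x,y$ and $xy=yxz^{\pm1}$. Let $a,b,r,\ell$ be positive integers.
\begin{enumerate}
\item[(i)] If $a,b\ge2\ell$ and $\ell\le r\le a+b-3\ell$, then
\[
\|x^{[a]}(z^{[r]}-z^{[r+1]})y^{[b]}\|_\ab=O(2^{-\ell/2}).
\]
\item[(ii)] If $r\ge a+b+\ell$, then $\|x^{[a]}z^{[r]}y^{[b]}-y^{[b]}z^{[r]}x^{[a]}\|_1\le2^{1-\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose integers $0\le i\le a-2\ell$ and $0\le j\le b-2\ell$ with $i+j=r-\ell$. For $0\le w<2^\ell$, multiplication by $x^{2^iw}$ changes $x^{[a]}$ by at most $2^{1-\ell}$ in $\ell^1$. The same holds for $y^{2^jw}$ and $y^{[b]}$. So, up to an error $O(2^{-\ell})$, our element is $x^{[a]}\nu\,y^{[b]}$, where
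\[
\nu=(z^{[r]}-z^{[r+1]})\cdot2^{-\ell}\sum_{0\le w<2^\ell}x^{2^iw}y^{2^jw}.
\]
With $g=x^{2^i}y^{2^j}$ we have $x^{2^iw}y^{2^jw}=g^wz^{\pm2^{i+j}w(w-1)/2}$. Hence $\nu$ is supported in the abelian group $\langle g,z\rangle$.

Take a character with value $\exp(2\pi\sqrt{-1}\,\phi)$ at $z$, where $|\phi|\le\frac12$, and put $t=2^r|\phi|$. Its value on the first factor of $\nu$ has modulus at most $\min(\pi t,1/(2t))$, and is zero if $t=0$. Its value on the second factor is an average of $2^\ell$ terms with a quadratic phase, whose second derivative has modulus $\gamma=t2^{-\ell}$. Van der Corput's estimate \cite[Theorem~2.2]{GK} bounds a sum of $M$ such terms by $O(M\gamma^{1/2}+\gamma^{-1/2})$. The average is therefore $O(2^{-\ell/2}(t^{1/2}+t^{-1/2}))$. The product of the two bounds is $O(2^{-\ell/2})$.

(ii) We have $x^uy^v=y^vx^uz^{\pm uv}$. Since $uv<2^{a+b}$, multiplication by $z^{\pm uv}$ changes $z^{[r]}$ by at most $2^{1-\ell}$ in $\ell^1$.
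\end{proof}

Let $e_{ij}$ be the elementary matrix with an extra $1$ in position $(i,j)$. Following \cite{Opp}, put
\begin{align*}
F(d_1,\ldots,d_6)&=e_{12}^{[d_1]}e_{13}^{[d_2]}e_{23}^{[d_3]}e_{21}^{[d_4]}e_{31}^{[d_5]}e_{32}^{[d_6]},\\
F'(d_1,\ldots,d_6)&=e_{23}^{[d_1]}e_{13}^{[d_2]}e_{12}^{[d_3]}e_{32}^{[d_4]}e_{31}^{[d_5]}e_{21}^{[d_6]}.
\end{align*}
Then $\mu_d=F(d,3d,d,d,3d,d)$ is a probability measure on at most $2^{10d}$ elements.

\begin{proposition}\label{prop:cauchy}
For $d'\ge d\ge8$, we have $\|\mu_d-\mu_{d'}\|_\ab=O(2^{-d/9})$.
\end{proposition}

\begin{proof}
In both $F$ and $F'$, any three consecutive generators form a triple $(x,z,y)$ as in Lemma~\ref{lem:moves}. Take $\ell=\lfloor d/4\rfloor$ and start from $\mu_d$. Using part (i) one unit at a time, raise $d_3$ to $3d$, raise $d_2$ to $3d+3$, and lower $d_3$ to $d+1$. Do the same with $d_4$ and $d_5$. In each step all entries are at least $d$, the two neighbors sum to at least $4d$, and $r\le3d+2\le4d-3\ell$. We reach
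\[
F(d,3d+3,d+1,d+1,3d+3,d).
\]
Part (ii), applied to both halves, replaces this by $F'(d+1,3d+3,d,d,3d+3,d+1)$. Raise the two middle entries to $d+1$ by part (i), and apply part (ii) again. The result is $\mu_{d+1}$. There were $O(d)$ steps, so $\|\mu_d-\mu_{d+1}\|_\ab=O(d\,2^{-d/8})$. Now sum over $d$.
\end{proof}

\subsection{A family of central tensors}

For a prime $p$, the group $\Gamma$ permutes the points of the projective plane over $\F_p$. Let $\sigma_p$ be the representation on functions of mean zero. It is real and has dimension $p^2+p$.

\begin{lemma}\label{lem:limit}
As $d\to\infty$, $\sigma_p(\mu_d)$ converges to a matrix of norm at most $2/(p-1)$.
\end{lemma}

\begin{proof}
Each $\sigma_p(e_{ij}^{[a]})$ tends to the projection onto the vectors fixed by $e_{ij}$. So the limit is $E_+E_-$, where $E_\pm$ project onto the vectors fixed by the upper and lower unitriangular groups.

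Let $b_1,b_2,b_3$ be the coordinate points. A vector $f_+$ in the range of $E_+$ is the mean-zero part of a function $u_+$ that is supported on the line $b_1b_2$ and is constant on its $p$ points other than $b_1$. A vector $f_-$ in the range of $E_-$ arises in the same way from a function $u_-$ on the line $b_3b_2$. The lines meet only at $b_2$, where $|u_\pm|\le\|u_\pm\|/\sqrt p$. A line contains less than a fraction $1/p$ of all points. Hence $\|f_\pm\|^2\ge(1-1/p)\|u_\pm\|^2$ and $|\langle f_+,f_-\rangle|\le(2/p)\|u_+\|\|u_-\|$.
\end{proof}

Fix $m$ and $\eta$. By Proposition~\ref{prop:cauchy}, we can fix $d$ with $2^d=O(2^m/\eta)^9$ such that
\begin{equation}\label{eq:choiced}
2^{m-1}\|\mu_d-\mu_{d'}\|_\ab\le\eta/6\qquad(d'\ge d).
\end{equation}
Put $\mu(g)=(\mu_d(g)+\mu_d(g^{-1}))/2$, and let $\Sigma$ be the support of $\mu$. Then $|\Sigma|+1\le(c\,2^m/\eta)^{90}$.

A fixed element $g\ne1$ is not scalar modulo a large prime $p$, so it fixes at most $p+2$ points of the plane. Thus $\tau(\sigma_p(g))\to0$ as $p\to\infty$. It follows that the matrices $\sigma_p(g)$, $g\in\Sigma$, are linearly independent for all large $p$. Fix distinct primes $p_3,\ldots,p_m$ of this size. For $j\ge3$, let $\pi_j$ be the direct sum of $\sigma_{p_j}$ and the trivial representation.

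Let $\cP$ be the set of primes in $(n^{1/3},2n^{1/3}]$. For large $n$, the prime number theorem gives
\[
|\cP|\ge2n^{1/3}/\ln n,\qquad\sum_{p\in\cP}(p^2+p)<n .
\]
For $x\subseteq\cP$, put $\sigma_x=\bigoplus_{p\in x}\sigma_p$ and $\bar x=\cP\setminus x$. Pad all representing matrices with zeros to size $n$. For $\emptyset\ne x\subsetneq\cP$, define
\[
H_x=I-3\sum_{g\in\Sigma}\mu(g)\,\sigma_x(g)\boxtimes\sigma_{\bar x}(g)\boxtimes\pi_3(g)\boxtimes\cdots\boxtimes\pi_m(g).
\]

\begin{lemma}\label{lem:central}
For large $n$, each $H_x$ is $\eta$-central and $\rank\bT(H_x)=|\Sigma|+1$. If $m\ge3$, the rank decomposition is unique.
\end{lemma}

\begin{proof}
Let $\Pi$ be the product of the $m$ representations before padding. The images of $e_{ij}$ in them have pairwise coprime orders. So the projection onto the fixed vectors of $\Pi(e_{ij})$ is the Kronecker product of the $m$ individual projections. Hence $\Pi(\mu_{d'})$ tends to a Kronecker product of contractions. The first of them has norm $O(n^{-1/3})$ by Lemma~\ref{lem:limit}. By \eqref{eq:absep}, \eqref{eq:choiced} and Lemma~\ref{lem:sep},
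\[
\|H_x-I\|_\sep\le3\|\re\Pi(\mu_d)\|_\sep\le\eta/2+O(2^mn^{-1/3})\le\eta .
\]

In each of the $m$ positions, the $|\Sigma|+1$ factors in the definition of $H_x$ are linearly independent, since only $I$ is nonzero on the padding. This gives the rank. For $m\ge3$, uniqueness follows from Kruskal's theorem \cite{Kru,SB}, which applies to $r$ terms when the Kruskal ranks sum to at least $2r+m-1$. Here they sum to $mr$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Put $s=\lceil n^{1/6}/(6\ln n)\rceil$ and $r=s+|\Sigma|+1$. For large $n$ we have $r\le n^{1/6}/(5\ln n)$. Call $x$ \emph{short} if $H_x$ is within Frobenius distance $1$ of a tensor of psd rank at most $s$. By Lemma~\ref{lem:central}, it suffices to find an $x$ that is not short.

For $x,y\subseteq\cP$, put
\[
K_{x,y}=I-3\sum_{g\in\Sigma}\mu(g)\,\sigma_x(g)\boxtimes\sigma_{\bar y}(g).
\]
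If $p\in x\cap\bar y$, then the invariant vector of $\sigma_p\boxtimes\sigma_p$ is an eigenvector of $K_{x,y}$ with eigenvalue $-2$. So $K_{x,y}$ has distance at least $2$ from the psd cone whenever $x\not\subseteq y$.

Let $x$ be short. Compress positions $3,\ldots,m$ to the trivial summands of the $\pi_j$. This turns $H_x$ into $K_{x,x}$, and it increases neither distances nor psd ranks. So there are psd matrices with
\[
\Big\|\sum_{i=1}^sP_i^x\boxtimes Q_i^x-K_{x,x}\Big\|_F\le1 .
\]
The sum has trace at most $4n^2$, so we can scale to get $\tr P_i^x=\tr Q_i^x\le2n$. Form two lists of length $r$:
\[
(A_i^x)=\big(P_1^x,\ldots,P_s^x,\,-I,\,(3\mu(g)\sigma_x(g))_g\big),\quad
(B_i^x)=\big(Q_1^x,\ldots,Q_s^x,\,I,\,(\sigma_{\bar x}(g))_g\big).
\]
All their entries have Frobenius norm at most $3n$. For short $x$ and $y$,
\begin{equation}\label{eq:gram}
\Big\|\sum_{i=1}^sP_i^x\boxtimes Q_i^y-K_{x,y}\Big\|_F^2=\sum_{i,j=1}^r\langle A_i^x,A_j^x\rangle\langle B_i^y,B_j^y\rangle .
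\end{equation}

Divide the disk of radius $9n^2$ into $O(n^{12})$ cells of diameter at most $1/(9n^4)$. The \emph{type} of $x$ records the cell of each entry $\langle B_i^x,B_j^x\rangle$. There are at most $n^{13r^2}$ types. Suppose that two different short sets have the same type, and name them so that $x\not\subseteq y$. The right side of \eqref{eq:gram} differs by at most $r^2/n^2\le1$ from its value for the pair $(x,x)$. So it is at most $2$. But the left side is at least $4$, a contradiction.

Hence there are at most $n^{13r^2}\le2^{|\cP|/2}$ short sets. Almost all of the $2^{|\cP|}-2$ sets $x$ are therefore not short.
\end{proof}

\section{Unbounded common information}\label{sec:wyner}

This section proves Theorem~\ref{thm:B}. In Section~\ref{sec:psd}, the terms of the telescoping sum decay geometrically, so the complicated terms carry little weight. We now arrange for a fixed share of the weight to be spread over $L$ steps, each of which needs entropy of order $\ln L$. We then prove that no other decomposition avoids this cost.

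\subsection{The group}

Let $q$ be the least power of two with $q>2^{67}$ and $q\ge448/\eta$. Let $R\ge2$ be an integer, and put
\[
L=2^{R-1},\qquad J=R+L,\qquad q_j=2^{\min(j,R)-1}q\quad(1\le j\le J).
\]
Thus $q_j=Lq$ for $j\ge R$. The graph $\cG$ has $J$ levels, with $q_j^7$ vertices on level $j$.

For $j<J$, fix a set $Y_j\subseteq\F_{q_j}\setminus\{0\}$, of size $2^9$ if $j<R$ and of size $1$ if $j\ge R$. For a vertex $v$ on level $j<J$, let $A_v=B_v\times\langle z\rangle$, where $B_v$ is a copy of the additive group $\F_2\times\F_{q_j}^3$. Its \emph{inputs} and \emph{outputs} are, respectively, the elements
\[
(1,x_1,x_2,x_1x_2)\quad\text{and}\quad(1,x_1,x_2,x_1x_2+y)\qquad(x_1,x_2\in\F_{q_j},\ y\in Y_j)
\]
of $B_v$. For $v$ on level $J$, let $A_v=(\F_2\times\F_{q_J}^2)\times\langle z\rangle$. It has no outputs, and its inputs are
\[
(1,x_1,x_2)\,z^{\Tr(x_1x_2)},
\]
where $\Tr$ is the trace to $\F_2$. From now on all groups are written multiplicatively.

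\begin{lemma}\label{lem:char}
Let $v$ be on level $j$, and let $\theta$ be a character of $A_v$. If $j<J$, the averages of $\theta$ over the inputs and over the outputs differ by at most $2/q_j$. If $j=J$ and $\theta(z)=-1$, the average over the inputs has modulus $1/q_J$.
\end{lemma}

\begin{proof}
For $b\ne0$, the average of $(-1)^{\Tr(bx_1x_2+b_1x_1+b_2x_2)}$ has modulus $1/q_j$, because the sum over $x_1$ forces $x_2=b_1/b$. This settles the case $j=J$. It also settles the case where $j<J$ and $\theta$ is nontrivial on the last coordinate of $B_v$. In the remaining case the two averages are equal.
\end{proof}

Level $j$ has $q_{j+1}^9$ outputs in total, and level $j+1$ has the same number of inputs. A bijection between them defines labeled edges between the two levels.

\begin{lemma}
The bijections can be chosen so that $\cG$ is simple and has no cycle of length less than six.
\end{lemma}

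\begin{proof}
The multigraph is bipartite. Choose the bijections to minimize first the number of pairs of parallel edges, and then the number of $4$-cycles. Suppose that an edge $uv$ between levels $j$ and $j+1$ has a parallel edge, or that the graph is simple and $uv$ lies on a $4$-cycle.

The vertices within distance three of $\{u,v\}$ have degree at most $\Delta=2^{16}q_{j+1}^2$. At most $8\Delta^4<q_{j+1}^9$ edges meet them. So some edge $u'v'$ between the same levels has both ends at distance at least four from $\{u,v\}$. Replace $uv,u'v'$ by $uv',u'v$. This creates no parallel edges, which contradicts minimality in the first case. In the second case it creates no $4$-cycle either. Indeed, a $4$-cycle through exactly one new edge would violate the distance bound, and one through both would need the deleted edges. This again contradicts minimality.
\end{proof}

All labels have first coordinate $1$, so the assumptions of Section~\ref{sub:square} hold. Let $G$ be the resulting group. Let $V_j\subset G$ be the set of inputs on level $j$. For $j\ge2$, it is also the set of outputs on level $j-1$. Call $v$ \emph{ordinary} if it is not on level $J$, and put
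\[
\Omega=\bigcup_{v\text{ ordinary}}B_v\setminus\{1\}.
\]
The elements of $\Omega$ are involutions outside $\langle z\rangle$. By \eqref{eq:meet}, they are distinct modulo $z$, each lies in at most two of the groups $A_v$, and two of these groups share at most one element of $\Omega$. If $v$ is on level $J$, then $\Omega\cap A_v\subseteq V_J$.

\subsection{Separability}

Let $\pi^+$ and $\pi^-$ be finite dimensional representations of $G$ with $\pi^\pm(z)=\pm I$. Define the Hermitian matrices
\begin{equation}\label{eq:H}
X_j=\frac1{|V_j|}\sum_{a\in V_j}\pi^+(a)\boxtimes\pi^-(a),\qquad H=I-64X_1 .
\end{equation}

\begin{lemma}\label{lem:central2}
The tensor $H$ is $\eta$-central, and $\rank\bT(H)\le q^9+1$.
\end{lemma}

\begin{proof}
The rank bound holds because $|V_1|=q^9$. For a fixed $v$, the matrices $\pi^+(a)\boxtimes\pi^-(a)$ with $a\in A_v$ are diagonal in one product basis. Their diagonal entries are characters $\theta$ with $\theta(z)=-1$. The matrix $X_j-X_{j+1}$ is the mean, over the vertices on level $j$, of the input average minus the output average. So Lemma~\ref{lem:char} gives $\|X_j-X_{j+1}\|_\sep\le2/q_j$, and likewise $\|X_J\|_\sep\le1/q_J$. Therefore
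\[
\|X_1\|_\sep\le\frac4q+\frac{2L}{Lq}+\frac1{Lq}\le\frac7q\le\frac\eta{64}.\qedhere
\]
\end{proof}

\subsection{An inequality for product states}

Put $w_j=\min(1,(J-j)/L)$. Define $w:\Omega\to[0,1]$ as follows. For an ordinary vertex $v$ on level $j$, let $w$ equal $w_j$ on the inputs, $w_{j+1}$ on the outputs, and $\bar w_v=(w_j+w_{j+1})/2$ on the rest of $B_v\setminus\{1\}$. The definitions agree on shared elements. Note that $w=1$ on $V_1$ and $w=0$ on $V_J$.

On $B_v\setminus\{1\}$ write $w=\bar w_v+f_v$, and put $f_v(1)=0$. If $j<R$, then $f_v=0$. If $j\ge R$, then $f_v$ is $1/(2L)$ on the inputs, $-1/(2L)$ on the outputs, and zero elsewhere. By Lemma~\ref{lem:char}, for all characters $\theta$,
\begin{equation}\label{eq:fv}
|f_v|\le\frac1{2L},\qquad\Big|\sum_af_v(a)\theta(a)\Big|\le\frac{(Lq)^2}{2L}\cdot\frac2{Lq}=q .
\end{equation}
Positive definite functions are real on involutions. For two of them, put
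\[
W(\psi,\chi)=\sum_{a\in\Omega}w(a)\psi(a)\chi(a).
\]
The constants in the next proposition do not depend on $R$.

\begin{proposition}\label{prop:witness}
Let $0\preceq\psi,\chi\preceq\Lambda\delta_1$ on $G$ for some $\Lambda$, with $\psi(1),\chi(1)\le1$.
\begin{enumerate}
\item[(i)] For every $\Lambda$, we have $W(\psi,\chi)\ge-13q\,\psi(1)\chi(1)$.
\item[(ii)] If $\Lambda=2L$, then $W(\psi,\chi)\ge-48$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: splitting $\psi$.} Write $\psi(a)=\sum_g\xi(ga)\overline{\xi(g)}$ with $\|\xi\|_2\le1$. Let $h(g)$ be the height of the point $g\langle z\rangle$. For each vertex $v$, let $U_v$ be the set of $g$ such that the block $gA_v$ is lower than the point $g\langle z\rangle$. Let $\xi_v$ be $\xi$ restricted to $U_v$. Put $\psi_v(a)=\langle\lambda(a)\xi_v,\xi_v\rangle$ for $a\in A_v$, and $\psi_v=0$ off $A_v$. By (S2),
\begin{equation}\label{eq:mass}
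\sum_v\psi_v(1)\le2 .
\end{equation}

Let $a\in\Omega$. The points of $g$ and $ga$ are distinct and share a block, so $h(ga)-h(g)\in\{0,\pm2\}$. We claim that if $h(ga)=h(g)$, then exactly one common block is lower than both points. If a common block is higher, then (S2) and (S3) give a square whose fourth vertex is a lower common block. Two lower common blocks would contradict (S1) and (S3). This proves the claim.

Consequently $\sum_v\psi_v(a)$ is the part of the sum $\psi(a)$ with $h(ga)=h(g)$. Since $a^2=1$, the remainder $\psi_0=\psi-\sum_v\psi_v$ is
\[
\psi_0(a)=2\re\sum_{g:\,h(ga)=h(g)-2}\xi(ga)\overline{\xi(g)}.
\]
By (S2), for each $g$ there are at most four $a\in\Omega$ with $h(ga)=h(g)-2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:psi0}
\sum_{a\in\Omega}\psi_0(a)^2\le4\sum_{a\in\Omega}\ \sum_{g:\,h(ga)=h(g)-2}|\xi(g)|^2\le16 .
\end{equation}

\emph{Step 2: local positivity.} For ordinary $v$, we claim that
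\begin{equation}\label{eq:plus}
\psi_v^+:=\psi-\tfrac12\psi_v+2\delta_1\succeq0\quad\text{on }B_v .
\end{equation}
The elements of a coset $gB_v$ correspond bijectively to the points of the block $gA_v$. So, by (S2), $\xi'=\xi-\xi_v$ has at most two nonzero entries on each such coset. For a function $u$ on $B_v$, this gives $\|\lambda(u)\xi'\|_2^2\le2\|u\|_2^2$. Hence
\[
\|\lambda(u)\xi_v\|_2^2\le2\|\lambda(u)\xi\|_2^2+2\|\lambda(u)\xi'\|_2^2\le2\|\lambda(u)\xi\|_2^2+4\|u\|_2^2,
\]
which is \eqref{eq:plus}. Note that $\psi_v^+(1)\le3$.

\emph{Step 3: expanding $W$.} Define $\chi_0,\chi_v,\chi_v^+$ in the same way. On $\Omega$ we have
\[
\psi\chi=\psi_0\chi_0-\sum_{v\ne v'}\psi_v\chi_{v'}+\sum_v(\psi\chi_v+\psi_v\chi-\psi_v\chi_v).
\]
Multiply by $w$ and sum over $\Omega$. The first term contributes at least $-16$, by \eqref{eq:psi0}. Each product $\psi_v\chi_{v'}$ with $v\ne v'$ is supported on at most one element of $\Omega$, where its modulus is at most $\psi_v(1)\chi_{v'}(1)$. So the second term contributes at least $-4$, by \eqref{eq:mass}.

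In the last sum, vertices on level $J$ contribute nothing, since $w=0$ on $V_J$. For ordinary $v$, the summand agrees on $B_v\setminus\{1\}$ with
\[
\varphi_v=\psi_v^+\chi_v+\psi_v\chi_v^+ .
\]
This function is positive definite on $B_v$, and $\sum_v\varphi_v(1)\le12$. Write $w=\bar w_v+f_v$ and use the first inequality in \eqref{eq:bochner}. We obtain
\begin{equation}\label{eq:main}
W(\psi,\chi)\ge-32+\sum_{v\text{ ordinary}}\ \sum_{a\in B_v\setminus\{1\}}f_v(a)\varphi_v(a).
\end{equation}

\emph{Step 4: two estimates of the last sum.} By \eqref{eq:bochner} and \eqref{eq:fv}, the double sum has modulus at most $12q$. So $W(\psi,\chi)\ge-13q$. Rescaling $\psi$ and $\chi$ gives (i).

Now let $\Lambda=2L$. By \eqref{eq:plus}, $\psi_v\preceq(2\Lambda+4)\delta_1\preceq4\Lambda\delta_1$ on $B_v$. With sums over the same pairs $(v,a)$ as in \eqref{eq:main}, the bounds \eqref{eq:l2} and \eqref{eq:mass} give
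\[
\sum_{v,a}\psi(a)^2\le2\Lambda,\qquad\sum_{v,a}\psi_v(a)^2\le8\Lambda .
\]
The same holds for $\chi$. Since $\varphi_v=\psi\chi_v+\psi_v\chi-\psi_v\chi_v$ off the identity, the Cauchy--Schwarz inequality gives $\sum_{v,a}|\varphi_v(a)|\le4\Lambda+4\Lambda+8\Lambda$. As $|f_v|\le1/\Lambda$, the double sum in \eqref{eq:main} is at least $-16$. This proves (ii).
\end{proof}

\subsection{The entropy bound}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
By Lemma~\ref{lem:group}, there is a decreasing sequence of finite index normal subgroups $N_i$ with trivial intersection and $z\notin N_i$. Let $\pi_i^\pm$ be the parts of the regular representation of $G/N_i$ on which $z$ acts as $\pm I$. Both have dimension $n=|G/N_i|/2$. For each fixed $g$ and all large $i$,
\begin{equation}\label{eq:trace}
\tau(\pi_i^\pm(g))=\delta_1(g)\pm\delta_z(g).
\end{equation}
For psd matrices $P,Q$ of size $n$, let $W_i(P,Q)$ be the value of $W$ at the positive definite functions $g\mapsto\tau(P\pi_i^+(g))$ and $g\mapsto\tau(Q\pi_i^-(g))$. It is bilinear, and
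\begin{equation}\label{eq:w2}
|W_i(P,Q)|\le|\Omega|\,\tau(P)\tau(Q).
\end{equation}

Put $M=L^{|\Omega|}$. We claim that for large $i$, all psd $P,Q$ with $\tau(P),\tau(Q)\le1$ satisfy
\begin{align}
W_i(P,Q)&\ge-49&&\text{if }\|P\|,\|Q\|\le L,\label{eq:w0}\\
W_i(P,Q)&\ge-13q\,\tau(P)\tau(Q)-1&&\text{if }\|P\|,\|Q\|\le M.\label{eq:w1}
\end{align}
Otherwise there are counterexamples for infinitely many $i$. Along a subsequence, the two functions converge pointwise on $G$ to positive definite functions $\psi,\chi$. If the matrices have norm at most $K$, then \eqref{eq:trace} gives $\psi\preceq K(\delta_1+\delta_z)\preceq2K\delta_1$, and likewise $\chi\preceq2K\delta_1$. The limits contradict Proposition~\ref{prop:witness}. This proves the claim. Fix such an $i$, large enough that \eqref{eq:trace} also holds on $\Omega$ and on all products of two elements of $\Omega$.

For psd $P$ with $\tau(P)=1$, put $D(P)=\tau(P\ln P)$. Write $P=P_0+P_1+P_2$, where the three parts contain the eigenvalues in $[0,L]$, $(L,M]$ and $(M,\infty)$. Since $t\ln t\ge-1$,
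\[
\tau(P_1)+|\Omega|\,\tau(P_2)\le\frac{D(P)+1}{\ln L}.
\]
Split $Q$, with $\tau(Q)=1$, in the same way. Apply \eqref{eq:w0} to $(P_0,Q_0)$. Apply \eqref{eq:w1} to $(P_1,Q_0+Q_1)$ and to $(P_0,Q_1)$. Apply \eqref{eq:w2} to $(P_2,Q)$ and to $(P_0+P_1,Q_2)$. The sum is
\begin{equation}\label{eq:entropy}
W_i(P,Q)\ge-51-\frac{13q}{\ln L}\big(D(P)+D(Q)+2\big).
\end{equation}

Let $H$ be given by \eqref{eq:H} with $\pi^\pm=\pi_i^\pm$. By Lemma~\ref{lem:central2}, it is $\eta$-central and $\rank\bT(H)\le(c/\eta)^9$. By \eqref{eq:trace}, $\tau(H)=1$. Take any decomposition $H/n^2=\sum_cp_c\,\alpha_c\boxtimes\beta_c$ into product states, and put $P^c=n\alpha_c$ and $Q^c=n\beta_c$. The elements of $\Omega$ are distinct and nontrivial modulo $z$, so \eqref{eq:trace} gives
\[
\sum_cp_cW_i(P^c,Q^c)=\sum_{a\in\Omega}w(a)\,\tau\big(H\,(\pi_i^+(a)\boxtimes\pi_i^-(a))\big)=-64 .
\]
Together with \eqref{eq:entropy}, this yields
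\[
\sum_cp_c\big(D(P^c)+D(Q^c)\big)\ge\frac{\ln L}q-2 .
\]
Finally, $S(\alpha_c)=\ln n-D(P^c)$ and $S(\beta_c)=\ln n-D(Q^c)$. Also $S(H/n^2)\ge2\ln n-1$, because $\|H\|\le\frac32$. Hence
\[
C(H/n^2)\ge\frac{\ln L}q-3 .
\]
The number $q$ depends only on $\eta$, while $L=2^{R-1}$ is arbitrarily large.
\end{proof}

\subsection{Tensor powers}

The last step is the usual converse in Wyner's theorem \cite{Wyn,Hay}. We include it to show that $\delta$ does not depend on $N$.

\begin{proof}[Proof of Corollary~\ref{cor:powers}]
Take $\rho=H/n^2$ from Theorem~\ref{thm:B}, with $\eta=\frac12$ and $C(\rho)\ge\kappa+2$. For a separable state $\omega\in\C^{[n,n]}$, put $\Psi(\omega)=S(\omega)-C(\omega)$. The graph of $\Psi$ is the upper boundary of the convex hull of the compact set of pairs $(\alpha\boxtimes\beta,S(\alpha)+S(\beta))$. So $\Psi$ is upper semicontinuous. Choose $\delta$ such that $\delta\ln n\le\frac12$, and $\Psi(\omega)\le\Psi(\rho)+\frac12$ whenever $\|\omega-\rho\|_1\le\delta$.

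Let $\sigma=\sum_{c=1}^sp_c\,\alpha_c\boxtimes\beta_c$ be within $\delta$ of $\rho^{\boxtimes N}$. The average $\omega$ of its $N$ single-copy marginals is within $\delta$ of $\rho$, and the marginals of the $\alpha_c,\beta_c$ give a decomposition of $\omega$. By subadditivity of entropy,
\[
S(\sigma)\le\ln s+\sum_cp_c\big(S(\alpha_c)+S(\beta_c)\big)\le\ln s+N\Psi(\omega).
\]
The Fannes--Audenaert inequality \cite{Aud} gives $S(\sigma)\ge NS(\rho)-\delta N\ln n-\ln2$. Therefore $\ln s\ge N(C(\rho)-1)-\ln2\ge\kappa N$.
\end{proof}

\section{Conclusions and discussions}\label{sec:concl}

Low psd rank implies low tensor rank, and the method of \cite{DNY} exploits this. We have shown that the converse fails at every fixed level of white noise, even when the rank decomposition is unique. Any method that certifies separability by listing a psd decomposition must sometimes list polynomially many terms on inputs of constant tensor rank. For two parties, the failure persists for the common information, and it needs noncommuting factors on both sides.

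Our lower bounds tolerate only errors that shrink with the local dimension. We did not settle the case of a fixed error.

\begin{problem}\label{prob:trace}
Is every bipartite separable state with $\rank\bT(\rho)\le k$ within trace distance $\varepsilon$ of a state whose psd rank is bounded in terms of $k$ and $\varepsilon$?
\end{problem}

The exponents $90$, $9$ and $1/6$ were not optimized, and the tensor ranks of our examples are large constants. Rank two is excluded by \cite{DDN}.

\begin{problem}
Is the psd rank of $\frac12$-central tensors $H\in\C^{[n,n]}$ with $\rank\bT(H)=3$ bounded independently of $n$?
\end{problem}

\end{document}
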